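# Bounded Speedup in Sharded Automated Market Makers with Deep Pools and Concurrent Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

A *sharded* Automated Market Maker (AMM) runs $n$ identical liquidity pools in parallel. It gains throughput only if traders spread over the pools. Chen, Vaisman and Eyal show that their design, SAMM, achieves this when traders move one at a time and fee-free arbitrageurs reset prices after each trade. In practice, traders in the same block cannot observe one another, and arbitrageurs pay fees.

We analyze SAMM when the traders of a block choose shards simultaneously. Buyers and sellers arrive at equal Poisson rates, make equal-size trades, and minimize their expected payment. Pools are deep enough that arbitrage is unprofitable. We find that parallelism collapses. For sufficiently large blocks and long runs, the speedup in *every* equilibrium is at most an absolute constant, whatever the number of shards. We also prove an explicit asymptotic bound of $\ln n+6$, with a version for approximately rational traders.

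In the same model, a small toll that each shard computes locally restores a speedup close to $n$ in every equilibrium.

## 1 Introduction

An AMM processes trades sequentially, because each trade changes the price of the next. SAMM [1] avoids this bottleneck by dividing the liquidity among $n$ independent *shards*. Its fee function discourages splitting a trade and steers liquidity providers toward equal shards. Traders are then indifferent among the shards and may choose uniformly. With traders programmed to do so, 16 shards yield a 16-fold throughput gain on a modified Solana testnet.

This indifference relies on arbitrageurs who restore every price after every trade at no cost. The authors also simulate SAMM without them and observe balanced loads. In that simulation, however, each trader sees the result of all earlier trades. Parallel execution is useful exactly when many trades are in flight together.

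We therefore ask: *how much parallelism remains when traders choose their shards in parallel?*

We model the system (§3) as a sequence of blocks, each with an expected $\lambda$ buyers and $\lambda$ sellers of unit size. They see the prices at the start of the block and anticipate one another correctly. We grant SAMM its other goals: liquidity is equal and nobody splits a trade. We study deep pools, whose prices stay inside the band where fees deter arbitrage. The *speedup* is the number of trades in a block divided by the number on its busiest shard, both averaged over time.

One might expect traders to correct price differences by buying from cheap shards and selling to expensive ones. In equilibrium they overcorrect by a factor of two (§4). A buyer executes, on average, after half of her shard's other trades. A cheap shard thus attracts buyers until its *mid-block* price is competitive, and it ends the block expensive. Differences change sign without shrinking, and the noise of each block accumulates. Meanwhile, the most mispriced shards draw the most traffic.

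We prove that, as a result, the busiest shard carries a constant fraction of a block on average. This holds in every equilibrium and for all SAMM fee parameters, even if a coordinator selects the equilibrium using public randomness.

The cause is that nobody pays for contention. A charge for each earlier trade on the same shard in the same block removes the collapse (§5).

Our contributions, all for the model above, are:
(1) a characterization of equilibrium routing as a reflection in a polytope,
(2) a speedup bound of $\ln n+6$ for large blocks and long runs, with explicit error terms that also cover imperfect routing,
(3) a bound independent of $n$, for blocks that are sufficiently large given $n$, and
(4) a local toll that restores nearly linear speedup.

The explicit bound is below 9 for 16 shards and below 13 for 1024. The constant bound settles the order of growth, but its constant is large and we do not compute it.

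## 2 Related Work

The closest work is SAMM itself [1]. Its theorems concern a sequential game with immediate arbitrage, and our results do not contradict them. Optimal routing across AMMs [2] treats a single trader who knows the state. Aanes et al. [3] give price guarantees for swap sequences that span blockchain shards. Milionis et al. [4] analyze the no-arbitrage band that fees create. We know of no earlier bound on the equilibrium parallelism of a sharded AMM with simultaneous traders.

Johnson et al. [5] show that traders who share the average price of a batch trade beyond their joint optimum. Our one-block overshoot is an instance of this effect. What is new here is its long-run consequence for load across many pools.

Stale information is known to cause herding and oscillation in load balancing and routing [6, 7]. Suitably randomized protocols balance load despite concurrent decisions [8, 9]. There, agents dislike a crowded server. An AMM trader cares only about the *net* flow ahead of her, and we show that load concentrates even when all traders account for one another perfectly.

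Pricing contention is an established idea in blockchain fee design [10–13], and our toll is a standard congestion charge. Our contribution is the proof that it removes this collapse.

We use Myerson's Poisson games [14]. The intuition that noise concentrates mass comes from genetic drift [15]. Testing a reflected process against functions with zero derivative along the reflection is a classical method [16]. Our two test functions build on Gini's mean difference and on the completion of squares used to prove Hardy inequalities.

## 3 Model

**Automated Market Makers.** There are $n\ge2$ SAMM shards, each starting with $R$ units of token A and $R$ units of token B. A shard with reserves $(R^A,R^B)$ sells $O$ units of A for

$$\frac{R^BO}{R^A-O}+\frac{R^B}{R^A}\,O\,\max\Big\{r_{\min},\ r_{\max}+\beta_1\frac{O}{R^A}\Big\}$$

units of B, and symmetrically in the other direction [1, §4.4]. Here $0<r_{\min}<r_{\max}$ and $\beta_1<-1$. The second term is the fee. It leaves the pool, so $R^AR^B=R^2$ throughout.

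To define the game in all states, a shard refuses a trade that takes more than a fixed fraction $c\in(0,1)$ of a reserve. The trader then bears a fixed penalty.

**Participants.** A *buyer* needs one unit of A and a *seller* needs one unit of B. Each trades once, on one shard, and minimizes her expected payment. There are no slippage limits, and no gas or latency costs that depend on the shard.

**System State and Progress.** The system runs for $T$ blocks. Each has independent $\mathrm{Poisson}(\lambda)$ numbers of buyers and sellers, where $\lambda\ge1$. Traders observe all previous blocks and any public randomness, but not the current arrivals. As usual in Poisson games, traders of one type randomize independently with a common distribution. Each shard executes its trades in uniformly random order.

A *policy* thus specifies, after each history, rates $b_i,s_i\ge0$ with $\sum_i b_i=\sum_i s_i=\lambda$. Shard $i$ receives independent $\mathrm{Poisson}(b_i)$ buys and $\mathrm{Poisson}(s_i)$ sells. A policy is an *equilibrium* if traders use only shards that minimize their expected payment. Equilibria exist [14].

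**External Market and Arbitrageurs.** The external price is $1$. Arbitrageurs pay fees, so they cannot profit while a shard's price $R^B/R^A$ is within a factor $1+r_{\min}$ of it. We study $R\to\infty$ with $n,\lambda,T$ fixed. Prices then stay in this band with probability tending to one (Proposition 1), so the game has no arbitrageurs.

**Performance Measure.** Write $\operatorname{Avg}X=\frac1T\sum_{t<T}\mathbb E X_t$, and let $N_i$ be the number of trades sent to shard $i$ in a block. A block finishes when its busiest shard does. The *speedup* is

$$S=\frac{2\lambda}{\operatorname{Avg}\max_iN_i}\in[1,n].$$

## 4 Analysis of Concurrent Routing

We reduce deep pools to a linear game (§4.1) and describe its dynamics (§4.2). We then prove the explicit bound (§4.3) and the constant bound (§4.4). Throughout, $C$ denotes an absolute constant that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

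### 4.1 Game Model

The *level* $x_i$ of shard $i$ is the number of buys minus the number of sells sent to it so far. In a deep pool, its log-price is about $2x_i/R$.

From one trader's viewpoint, the other arrivals are still Poisson with the same rates, and each precedes her with probability $1/2$. The expected level she meets on shard $i$ is therefore

$$v_i=x_i+\tfrac12(b_i-s_i).$$

In the *level game*, buyers minimize $v_i$ and sellers maximize it. The *regret* of a policy is its average loss per trade, measured in levels:

$$\varepsilon=\frac1{2\lambda}\operatorname{Avg}\sum_i\big[b_i(v_i-\min v)+s_i(\max v-v_i)\big].$$

**Proposition 1.** *Fix $n,\lambda,T$ and the fee parameters. As $R\to\infty$, all equilibria of SAMM have regret $O(1/R)$, uniformly. With probability tending to one, all prices remain within $1\pm O(R^{-1/2})$.*

The proof is a Taylor expansion, given in Appendix A. It remains to bound the speedup of policies with small regret.

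### 4.2 Equilibrium Dynamics

Let $\bar x$ be the mean level. We rescale the state, the net flow and the load:

$$z=\frac2\lambda(x-\bar x\mathbf 1),\qquad p=\frac{s-b}{\lambda},\qquad \mu=\frac{b+s}\lambda,\qquad y=z-p=\frac2\lambda(v-\bar x\mathbf 1).$$

The vectors $z,p,y$ lie in $H=\{z:\sum_iz_i=0\}$. The net flow lies in the polytope

$$K=\{p\in H:\|p\|_1\le2\},$$

whose support function is $h(y)=\max y-\min y$. Let $P$ be the Euclidean projection onto $K$. Define

$$\sigma=1-\tfrac12\|p\|_1,\qquad M=\|p\|_\infty,\qquad r=h(y)-p\cdot y\ge0,\qquad \tilde e_j=e_j-\tfrac1n\mathbf 1 .$$

The load $\mu$ is always *admissible* for $p$, meaning that $\mu_i\ge|p_i|$ and $\sum_i\mu_i=2$.

**Lemma 2.** *Every policy satisfies the following.*

1. *$\operatorname{Avg}r=4\varepsilon/\lambda$ and $|p-Pz|^2\le r$. Moreover, $r=0$ exactly when $p=Pz$.*
2. *The next state is $z'=y-p+\xi$. Given the past, $\xi$ has mean zero, covariance $\frac4\lambda\sum_j\mu_j\tilde e_j\tilde e_j^\top$, and $\mathbb E|\xi|^4\le C\lambda^{-2}$.*
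3. *$|y|\le\sqrt n\,h(y)$ and $\operatorname{Avg}h(y)\le(2+4\varepsilon)/\lambda$.*
4. *$1/S\ge\frac12\operatorname{Avg}M$.*

*Proof.* (1) The sum defining the regret equals $\lambda^2r/2$. The condition $r=0$ says that $z-p$ is normal to $K$ at $p$, which characterizes the projection. Adding $(z-p)\cdot(Pz-p)\le r$ and $(z-Pz)\cdot(p-Pz)\le0$ gives the distance bound.

(2) The level increments are independent differences of Poisson variables, with means $-\lambda p_j$ and variances $\lambda\mu_j$. Their fourth central moments are $3(\lambda\mu_j)^2+\lambda\mu_j$.

(3) Since $y\in H$, each $|y_i|\le h(y)$. By (2), $\mathbb E|z'|^2\le|z|^2-4p\cdot y+8/\lambda$. Summing from $z_0=0$ gives $\operatorname{Avg}p\cdot y\le2/\lambda$. Now add (1).

(4) Given the past, $\mathbb E\max_iN_i\ge\lambda\max_i\mu_i\ge\lambda M$. ∎

The equality case of $p\cdot y\le(1-\sigma)h(y)$ gives a fact that we use repeatedly:

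$$r=0,\ y\ne0\quad\Longrightarrow\quad\sigma=0,\quad y_i=\max y\text{ if }p_i>0,\quad y_i=\min y\text{ if }p_i<0. \tag{1}$$

In an equilibrium of the level game, a state $z\in K$ moves to $-z+\xi$, with no damping. A state $p+y$ outside $K$ is first reflected to $p-y$. Up to alternating signs, the state is a random walk reflected in $K$, and each shard contributes variance in proportion to its load.

To second order, the noise raises a potential $\Phi$ by $\frac2\lambda\mathcal L_\mu\Phi$ per block, where

$$\mathcal L_\mu\Phi=\sum_j\mu_j\,\tilde e_j^\top(\nabla^2\Phi)\,\tilde e_j .$$

We seek a potential that is bounded above, loses little to reflection, and grows whenever $M$ is small.

### 4.3 Logarithmic Bound

**Theorem 3.** *For all $n,\lambda,T$, every policy with regret $\varepsilon$ satisfies*

$$\frac1S\ \ge\ \frac1{\ln n+6}-\varepsilon-\frac{\lambda}{16T}-\frac{Cn}{\sqrt\lambda}.$$

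For a vector $a\ge0$ with $\sum_ia_i=1-\sigma\le1$, define

$$\theta_a(u)=1-\sum_i(a_i-u)_+=\sigma+\sum_i\min(a_i,u),\qquad 0\le u\le1 .$$

This is a concave distribution function. We apply it to the positive and negative parts $p^+$ and $p^-$, each of which has sum $1-\sigma$.

*Proof Sketch.* The potential is the sum of $\int_0^1\theta_a(1-\theta_a)$ over $a=p^\pm$. Its derivative in the direction of reflection is zero. With $a$ sorted in decreasing order, each side contributes at least $(1-\frac1n)\sigma^2+\sum_k(2k-3)a_k^2$ to $\mathcal L_\mu\Phi$. Only the largest coordinate has a negative coefficient. By Cauchy–Schwarz, the other terms total at least about $2(1-a_1)^2/\ln n$. The potential cannot grow forever, so $a_1$ must be large on average. The complete proof is in Appendix B. ∎

Theorem 3 does not require exact optimization. The speedup is $O(\log n)$ whenever $\lambda\ge Cn^2\ln^2n$, $T\ge\lambda(\ln n+6)$, and the regret is at most $1/(2\ln n+12)$.

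### 4.4 Constant Bound

The logarithm corresponds to loads that decay like $1/k$ with rank. A second potential shows that such profiles cannot persist either.

**Theorem 4.** *There is an absolute constant $S_0$ with the following property. For every $n$ there are $\lambda_0$ and $\varepsilon_0>0$ such that, if $\lambda\ge\lambda_0$ and $T\ge\lambda$, every policy with regret at most $\varepsilon_0$ has speedup at most $S_0$.*

*Proof Sketch.* Let $W(u)=\int_0^u\theta_a$. We build the potential from $\int_0^1\theta_a^4W^{-1/2}$, together with a term that controls offsetting buys and sells on the same shard. A Hardy-type inequality gives $\mathcal L_\mu\Phi\ge M^{-1/2}/49-C$, uniformly in $n\ge4$. The potential is bounded, so $M$ cannot be small often. The complete proof is in Appendix C. ∎

Combining both theorems with Proposition 1 gives the result for SAMM's actual pricing rule.

**Corollary 5.** *Fix $n$ and the fee parameters, and let $S^*(\lambda,T,R)$ be the supremum of the speedup over equilibria of the game in §3. For all $\lambda\ge\lambda_0(n)$ and $T\ge\lambda$, we have $S^*\le S_0$ once $R$ is large enough. Moreover,*

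$$\limsup_{\lambda\to\infty}\ \limsup_{T\to\infty}\ \limsup_{R\to\infty}\ S^*\le\ln n+6 .$$

The busy shard does not merely rotate from block to block. By Lemma 2, $p'+p=y-y'+\xi$ has average norm $O_n(\lambda^{-1/2})$ when the regret is bounded. So the net load $|p_i|$ of each shard changes slowly when blocks are large.

## 5 Restoring Parallelism

Let a shard charge each trader $\tau>0$ levels for every trade that it has already executed in the current block. One level corresponds to $2(1+r_{\max})/R$ tokens (Appendix A). The toll needs one counter per shard and no shared state.

Write $m=b+s$. In the level game, buyers now minimize $v_i+\tau m_i/2$ and sellers minimize $-v_i+\tau m_i/2$.

**Theorem 6.** *For all $n,\lambda,T$, every equilibrium of the tolled level game satisfies*

$$\frac1S\le\frac1n+\sqrt{\frac{1+\tau}{2\tau\lambda}} .$$

*The average toll per trade is at most $\tau\lambda/n+1/2$ levels.*

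*Proof.* Let $d=b-s$ and $\Delta=m-\frac{2\lambda}n\mathbf 1$. Neither type gains by choosing a uniformly random shard. Adding these two conditions gives $d\cdot v+\frac\tau2|m|^2\le2\tau\lambda^2/n$, that is,

$$d\cdot v\le-\tfrac\tau2|\Delta|^2. \tag{2}$$

The expected change of $|x-\bar x\mathbf 1|^2$ in one block is $2d\cdot v+2\lambda(1-1/n)$. This squared norm starts at zero and is nonnegative, so $\operatorname{Avg}|\Delta|^2\le2\lambda/\tau$.

Given the past, $\mathbb E|N-\frac{2\lambda}n\mathbf 1|^2=|\Delta|^2+2\lambda$. Jensen's inequality now gives

$$\operatorname{Avg}\max_iN_i\le2\lambda/n+\sqrt{2\lambda(1+1/\tau)}.$$

The expected toll collected in a block is $\frac\tau2|m|^2=\frac\tau2(4\lambda^2/n+|\Delta|^2)$. Dividing both quantities by $2\lambda$ proves the claims. ∎

For example, $\tau=n^2/(\delta^2\lambda)\le1$ gives $S\ge n/(1+\delta)$. The average toll is then $O(1+n/\delta^2)/R$ tokens, which is negligible next to the trading fee in a deep pool. For SAMM's exact prices, Appendix A shows that (2) holds up to an expected error $O(1/R)$. Both bounds therefore hold there in the limit $R\to\infty$.

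## 6 Conclusion

Equal liquidity and unsplit trades do not suffice to make a sharded AMM parallel. In deep pools with large blocks, simultaneous traders who care only about price achieve a bounded speedup in every equilibrium. A local congestion charge restores nearly linear speedup. Fees that depend on contention are therefore an essential part of the design in this regime.

Our results assume equal trade sizes, equal arrival rates, and prices inside the fee band. They do not cover pools that arbitrageurs reset frequently. The best value of $S_0$, and the block size needed for the constant bound, remain open.

## A Proof of Proposition 1

For one shard, let $X=R\ln(R/R^A)=R\ln(R^B/R)$, so that its price is $e^{2X/R}$. While $|X|\le2\sqrt R$, a buy raises $X$ by

$$-R\ln(1-e^{X/R}/R)=1+O((1+|X|)/R),$$

and a sell lowers it by an amount of the same form.

Suppose that $k\le\sqrt R$ trades have been sent to the shard and that $R$ is large. By induction, none was refused, $|X|\le2k$, and $X=x+O(k^2/R)$, where $x$ is the current level. The total number of trades is $\mathrm{Poisson}(2\lambda T)$, which proves the claim about prices.

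The next buyer pays

$$e^{2X/R}\Big[\frac1{1-1/R^A}+r_{\max}+\frac{\beta_1}{R^A}\Big]=G_0+\frac{2(1+r_{\max})}R\Big(x+O\Big(\frac{1+k^2}R\Big)\Big),$$

where $G_0=1+r_{\max}+(1+\beta_1)/R$. A seller pays the same with $-x$ in place of $x$. Rescale all costs by subtracting $G_0$ and dividing by $2(1+r_{\max})/R$. This preserves preferences.

If $k>\sqrt R$, both reserves are still at least $1/c-1$. The payment is then $O(R^2)$, so the rescaled cost differs from $\pm x$ by $O(R^3+k)=O(k^8/R)$.

In all cases the error is $O((1+k^8)/R)$, and $k$ is dominated by a $\mathrm{Poisson}(2\lambda T)$ variable. Given the history, the rescaled expected costs thus differ from $\pm v_i$ by at most a random variable of mean $O(1/R)$. A best response has regret at most twice this error. ∎

## B Proof of Theorem 3

The bound is trivial unless $n\ge4$, $\varepsilon\le1$ and $\lambda\ge n^2$, so assume these. We compute the derivatives of the potential, bound its growth, and sum over blocks.

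### B.1 The Potential

For $p\in K$, let

$$\Phi_0(p)=\sum_{a\in\{p^+,p^-\}}\int_0^1\theta_a(1-\theta_a)\,du .$$

Then $\Phi_0$ is even, $\Phi_0(0)=0$, and $\Phi_0\le1/2$.

Since $\partial\theta_a(u)/\partial a_i=-\mathbf 1\{u<a_i\}$, we have $\nabla\Phi_0(p)=g(p)-p$, where

$$g_i(p)=2\int_0^{p_i^+}\theta_{p^+}\,du-2\int_0^{p_i^-}\theta_{p^-}\,du .$$

The derivative $\theta_a'(u)$ counts the coordinates above $u$. Hence the positive entries of $g$ sum to $2\int_0^1\theta\theta'=1-\sigma^2$, and the negative entries sum to $-(1-\sigma^2)$. In particular, $g(p)\in K$.

Let $w_{ij}=\min(|p_i|,|p_j|)$ if $p_ip_j>0$, and $w_{ij}=0$ otherwise. Let $L(p)$ be the graph Laplacian with these weights. Differentiating again, the Jacobian of $g$ is

$$A(p)=2\sigma I+2L(p).$$

Each $w_{ij}$ is $1$-Lipschitz and $2\sigma$ is $n$-Lipschitz. Also, $\sum_{i<j}(\xi_i-\xi_j)^2=n|\xi|^2$ on $H$. So $A$ is $3n$-Lipschitz in operator norm.

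Extend the potential to $H$ by

$$\Phi(z)=\Phi_0(Pz)-\tfrac12|z-Pz|^2 .$$

We claim that

$$\nabla\Phi(z)=g(Pz)-z,\qquad\nabla^2\Phi(z)=A(Pz)-I. \tag{3}$$

Along a line, $q=Pz$ and $\omega=z-q$ are piecewise affine. Consider a piece on which the signs of $q$ are constant and $\omega\ne0$. By (1), $\sigma(q)=0$, and the velocity $\dot\omega$ is constant across the positive coordinates of $q$ and across the negative ones. Thus $\nabla\Phi_0(q)\cdot\dot\omega=0$ and $A(q)\dot\omega=0$. Both identities are trivial on pieces where $\omega=0$. Substituting $\dot q=\dot z-\dot\omega$ in the chain rule proves (3).

### B.2 Growth of the Potential

Since $L\mathbf 1=0$, for $p\in K$ we have

$$\mathcal L_\mu\Phi(p)=2(2\sigma-1)\big(1-\tfrac1n\big)+2\sum_j\mu_j\sum_{i\ne j}w_{ij}.$$

Let $a_1\ge\dots\ge a_k$ be the nonzero coordinates of one side. Then

$$2\sum_{i\ne j}a_j\min(a_i,a_j)=2\sum_{i<j}(a_i+a_j)a_j=(1-\sigma)^2+\sum_j(2j-3)a_j^2 .$$

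Use $\mu_j\ge|p_j|$, and assign half of the first term of $\mathcal L_\mu\Phi$ to each side. A side then contributes at least

$$\big(1-\tfrac1n\big)\sigma^2+\frac{(1-\sigma)^2}n+\sum_{j\ge2}(2j-3)a_j^2-a_1^2 .$$

We have $\sigma+\sum_{j\ge2}a_j=1-a_1$ and $a_1\le M\le1$. By Cauchy–Schwarz, the contribution is at least

$$\frac{(1-M)^2}{\Gamma_k}-M^2,\qquad\text{where }\Gamma_k=\frac n{n-1}+\sum_{j=2}^k\frac1{2j-3}.$$

This also holds for $p=0$, taking $k=1$ and $a_1=0$.

The last sum is at most $1+\frac12\ln k$, and the two sides have $k_++k_-\le n$. Hence, for $n\ge4$,

$$\Gamma_{k_+}+\Gamma_{k_-}\le4+\frac2{n-1}+\ln\frac n2\le\ln n+4=:2\Gamma .$$

Convexity of $1/x$ and $M^2\le M$ now give

$$\mathcal L_\mu\Phi(p)\ge\frac2\Gamma\big[(1-M)^2-\Gamma M^2\big]\ge\frac2\Gamma\big[1-(1+\Gamma)M\big]. \tag{4}$$

### B.3 Summing over Blocks

Because $g$ takes values in $K$, (3) gives

$$\Phi(p+y)-\Phi(p-y)=\int_{-1}^1\big[g(P(p+ty))-p-ty\big]\cdot y\,dt\le2r .$$

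By evenness, $\Phi(y-p)\ge\Phi(z)-2r$.

Expand $\Phi(y-p+\xi)$ around $y-p$. Along the way, the Hessian differs from its value at $-p$, and hence at $p$, by at most $3n(|y|+|\xi|)$. By Lemma 2, given the past,

$$\mathbb E\Phi(z')\ge\Phi(z)-2r+\frac2\lambda\mathcal L_\mu\Phi(p)-Cn\big(|y|/\lambda+\lambda^{-3/2}\big).$$

Sum over blocks, using $\Phi(0)=0$, $\Phi\le1/2$ and $\operatorname{Avg}|y|\le6\sqrt n/\lambda\le6/\sqrt\lambda$. This yields

$$\operatorname{Avg}\mathcal L_\mu\Phi(p)\le\frac\lambda{4T}+4\varepsilon+\frac{Cn}{\sqrt\lambda}=:V .$$

By (4), $\operatorname{Avg}M\ge1/(1+\Gamma)-V/2$. Lemma 2(4) and $2(1+\Gamma)=\ln n+6$ finish the proof. ∎

## C Proof of Theorem 4

Since $S\le n$, assume $n\ge4$. We define a potential for each side, prove the main inequality, combine and smooth the potentials, and sum over blocks. Call $p\in K$ *generic* if $\sigma>0$ and no coordinate is zero.

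### C.1 The Potential of One Side

For $a\ge0$ with $\sum_ia_i\le1$, write

$$\theta=\theta_a,\qquad W(u)=\int_0^u\theta,\qquad\Lambda=\theta^4W^{-1/2}.$$

Concavity gives

$$u\theta/2\le W\le u\theta,\qquad0\le u\theta'\le\theta,\qquad u\le\theta\le1 . \tag{5}$$

Define

$$F(a)=\frac13\Big[2W(1)^{1/2}-\int_0^1\Lambda\,du\Big].$$

By (5), $|F|\le1$. Since $\partial_i\theta=-\mathbf 1\{u<a_i\}$ and $\partial_iW=-\min(a_i,u)$,

$$3\partial_iF=-a_iW(1)^{-1/2}+4\int_0^{a_i}\theta^3W^{-1/2}du-\frac12\int_0^1\theta^4W^{-3/2}\min(a_i,u)\,du. \tag{6}$$

Both integrands are at most $C\theta^{5/2}u^{-1/2}$. So the gradient is continuous on the closed domain, and $\partial_iF=0$ when $a_i=0$. It follows that $F(p^+)$ and $F(p^-)$ are $C^1$ on $K$.

If $\sigma=0$, then $\sum_i\min(a_i,u)=\theta(u)\le nu$, and $\Lambda(0+)=0$. Summing (6) gives

$$3\sum_i\partial_iF=-\Lambda(1)+\int_0^1\Lambda'\,du=0\qquad(\sigma=0). \tag{7}$$

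Now differentiate (6) in a positive coordinate $a_j$. By (5), a derivative that falls on $\theta$ or $W$ multiplies an integrand by at most $C/\theta$. These terms are bounded by an absolute constant. The explicit occurrences of $a_i$ contribute only on the diagonal. Thus

$$\partial_i\partial_jF=\delta_{ij}J(a_i)+O(1),\qquad 3J(u)=4\theta(u)^3W(u)^{-1/2}-\frac12\int_u^1\theta^4W^{-3/2}-W(1)^{-1/2}.$$

Integration by parts simplifies this to

$$J(u)=\theta(u)^3W(u)^{-1/2}-\int_u^1\theta^2\theta'W^{-1/2}.$$

Hence $J(1)>0$ and $J'=\Lambda'/\theta$. Since $\theta'\le n$, we also have $J\ge-3n$.

### C.2 A Hardy-Type Inequality

**Lemma 7.** *Let $p$ be generic, let $\mu$ be admissible, and put $Z=\sigma^2\sum_i\mu_i|p_i|^{-1/2}$. For each side $a\in\{p^+,p^-\}$,*

$$\sum_{i:\,a_i>0}\mu_iJ(a_i)\ge\frac{M^{-1/2}}{49}-C-CZ .$$

*Proof.* Let $Q(u)=\sum_{0<a_i\le u}\mu_i$. The left side equals $J(1)Q(1)-\int_0^1J'Q$, so it is at least

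$$-\int_0^1\Lambda'\,\frac Q\theta\,du. \tag{8}$$

Put $\ell=u\theta'/\theta\in[0,1]$ and $\rho=u\theta/W\in[1,2]$. A dot denotes the operator $u\,d/du$. Then

$$\dot\Lambda=\Lambda(4\ell-\rho/2),\qquad\dot\rho=\rho(1+\ell-\rho).$$

We have $\sum_{a_i\le u}a_i=\theta-\sigma-u\theta'$, and the excess loads $\mu_i-|p_i|\ge0$ sum to $2\sigma$. Therefore

$$Q/\theta=1-\ell+\eta,\qquad|\eta|\le\sigma/\theta .$$

If $\sigma<1/2$, let $u_0$ solve $\theta(u_0)=2\sigma$. Otherwise let $u_0=1$. We split (8) at $u_0$.

*Below $u_0$.* Here $\theta\le2\sigma$, so $|\Lambda'|/\theta\le C\sigma^2u^{-3/2}$. Also $\int_0^1Qu^{-3/2}du\le2\sum_i\mu_i|p_i|^{-1/2}$. This part of (8) is thus at least $-CZ$. If $\sigma\ge1/2$, then $Z\ge M^{-1/2}/2$ and the lemma follows. Assume from now on that $\sigma<1/2$.

*Above $u_0$.* Let $f=\ell-1/7$ and $w=\rho-8/7\in[-1/7,6/7]$. Then

$$\dot\Lambda=\Lambda(4f-w/2),\qquad\dot w=\rho(f-w),\qquad Q/\theta=6/7-f+\eta.$$

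Direct differentiation gives

$$\dot\Lambda f-\frac1{15}(\Lambda w^2)^{\displaystyle\cdot}=\Lambda\Big[4f^2-\Big(\frac12+\frac{4w+2\rho}{15}\Big)fw+\frac{2\rho+w/2}{15}\,w^2\Big].$$

We have $0\le4w+2\rho\le52/7$ and $2\rho+w/2\ge27/14$. So the bracket is at least

$$4f^2-|fw|+w^2/8\ \ge\ f^2+w^2/24 .$$

In addition, $|(4f-w/2)\eta|\le f^2/2+w^2/24+10\eta^2$. The remaining part of (8) is therefore at least

$$-\Big[\Lambda\Big(\frac67-\frac{w^2}{15}\Big)\Big]_{u_0}^1+\frac12\int_{u_0}^1\Lambda f^2\frac{du}u-10\int_{u_0}^1\Lambda\eta^2\frac{du}u .$$

We bound the three terms in turn.

The boundary term is at least $-\Lambda(1)\ge-\sqrt2$.

For the first integral, note that $u_0<\max_ia_i\le M$. On $(M,1)$ we have $\theta=1$, $f=-1/7$ and $\Lambda\ge u^{-1/2}$. So this term is at least $(M^{-1/2}-1)/49$.

For the last integral, above $u_0$ we have $\theta\le2\sum_i\min(a_i,u)$ and $\Lambda\eta^2\le C\sigma^2\theta u^{-1/2}$. Since $\int_0^\infty\min(a_i,u)u^{-3/2}du=4\sqrt{a_i}$, the integral is at most $C\sigma^2\sum_i\sqrt{a_i}\le CZ$. ∎

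### C.3 Combining and Smoothing

Below, $C'$ denotes a constant that may depend on $n$ and on the smoothing parameter $\alpha$.

**Lemma 8.** *For every $n\ge4$ and all sufficiently small $\alpha>0$, there is a smooth, even, compactly supported function $\Phi_\alpha$ on $H$ with $|\Phi_\alpha|\le C$ such that, for all $p\in K$, admissible $\mu$, and $y\in H$:*

*(a) $\mathcal L_\mu\Phi_\alpha(p)\ge(M+\alpha)^{-1/2}/100-C$;*

*(b) $|\nabla\Phi_\alpha(p)\cdot y|\le h(y)+C'r$, where $r=h(y)-p\cdot y$.*

*Proof.* For an absolute constant $\kappa>0$, define on $K$

$$\Phi(p)=F(p^+)+F(p^-)+\kappa\sigma^2\Big(\sum_i|p_i|^{3/2}-2\Big).$$

At a generic point, its Hessian is $\operatorname{diag}(d)+B$, where $|B_{ij}|\le C(1+\kappa)$ and

$$d_i=J(|p_i|)+\tfrac34\kappa\sigma^2|p_i|^{-1/2}\ge-3n .$$

Here $J$ belongs to the side that contains $i$. Fix $\kappa$ large enough to cancel the $Z$ terms in Lemma 7. Then $\sum_i\mu_id_i\ge\frac2{49}M^{-1/2}-C$.

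Since $\|\tilde e_j\|_1\le2$,

$$\mathcal L_\mu\Phi=\sum_i\nu_i(\mu)\,d_i+O(1),\qquad\nu_i(\mu)=\Big(1-\frac2n\Big)\mu_i+\frac2{n^2}.$$

Using $n\ge4$ and $d_i\ge-3n$, we obtain at generic points

$$\mathcal L_\mu\Phi\ge M^{-1/2}/49-C. \tag{9}$$

The kinks of $\Phi$ only help. Along a line in direction $\tilde e_j$, the derivative of $\Phi$ jumps only through $\sigma$. Each jump is upward, because $\sigma$ is concave and $\sigma(\sum_i|p_i|^{3/2}-2)\le0$. So the distributional second derivative in this direction is at least the pointwise one.

Let $U$ have a smooth even density on $H$ supported in $\|U\|_\infty\le1/n$. Put

$$\hat p=(1-\alpha)p+\alpha U,\qquad\Phi_\alpha(p)=\mathbb E\,\Phi(\hat p).$$

This function is smooth in a neighborhood of $K$. Extend it to $H$ with an even cutoff that equals $1$ near $K$. For $p\in K$, the point $\hat p$ is almost surely generic, and

$$\mathcal L_\mu\Phi_\alpha(p)\ge(1-\alpha)^2\,\mathbb E\,\mathcal L_\mu\Phi(\hat p).$$

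The load $\hat\mu=(1-\alpha)\mu+\frac{2\alpha}n\mathbf 1$ is admissible for $\hat p$, and $\nu_i(\hat\mu)\le(1+\alpha n)\nu_i(\mu)$. The Hessian is a nonnegative diagonal matrix plus a matrix with entries $O(n)$. Hence

$$\mathcal L_{\hat\mu}\Phi(\hat p)\le(1+\alpha n)\,\mathcal L_\mu\Phi(\hat p)+O_n(\alpha).$$

Applying (9) to $(\hat p,\hat\mu)$, with $\|\hat p\|_\infty\le M+\alpha$, proves (a) for small $\alpha$.

For (b), first suppose that $r=0$ and $|y|=1$. By (1) and (7), the two $F$ terms have derivative zero at $p$ in direction $y$. Their gradients are uniformly continuous. The third term has gradient $O_n(\sigma(\hat p))=O_n(\alpha)$ at $\hat p$. So for small $\alpha$, uniformly over such pairs,

$$|\nabla\Phi_\alpha(p)\cdot y|<n^{-1/2}\le h(y).$$

Thus $r$ is bounded away from zero on the compact set of pairs with $|y|=1$ and $|\nabla\Phi_\alpha(p)\cdot y|\ge h(y)$. Homogeneity in $y$ gives (b). ∎

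### C.4 Summing over Blocks

Assume $\varepsilon\le1$. By (b) and Taylor's theorem, there is $\delta=\delta(n,\alpha)\in(0,1)$ such that

$$\Phi_\alpha(p+y)-\Phi_\alpha(p-y)\le3h(y)+C'r+C\,\mathbf 1\{|y|>3\delta\}. \tag{10}$$

We first show that the last term is negligible.

Let $q=Pz$, $\omega=z-q$, $D=|\omega|$ and $\gamma=\delta/(8n)$. Suppose that $D\ge\delta/2$, and put $t=\delta/(4\sqrt n)$. Then $q\cdot\omega=h(\omega)\ge D/\sqrt n\ge2t$, and $|q|^2\le2$. Consequently,

$$|(q-\omega)-(1-t)q|^2\le D^2-t\,h(\omega)\le(D-\gamma)^2 .$$

Since $(1-t)q\in K$, in all cases $\operatorname{dist}(q-\omega,K)\le\max(D-\gamma,\delta/2)$.

The next state is $z'=(\omega-q)+2(q-p)+\xi$, and $|q-p|\le\sqrt r$. Its distance $D'$ from $K=-K$ therefore satisfies

$$(D'-\delta)_+\le(D-\delta)_+-\frac\gamma2\mathbf 1\{D>2\delta\}+\Big(|\xi|+2\sqrt r-\frac\gamma2\Big)_+ .$$

The final term is at most $C'(|\xi|^4+r)$. Sum from $D_0=0$ and use $|y|\le D+\sqrt r$ with Markov's inequality. This gives

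$$\operatorname{Avg}\mathbf 1\{|y|>3\delta\}\le C'(\lambda^{-2}+\varepsilon/\lambda). \tag{11}$$

Next, $\Phi_\alpha$ is even and has bounded third derivatives. Given the past,

$$\mathbb E\Phi_\alpha(z')\ge\Phi_\alpha(p-y)+\frac2\lambda\mathcal L_\mu\Phi_\alpha(p)-C'\big(|y|/\lambda+\lambda^{-3/2}\big).$$

Sum over blocks and apply (10), (11) and Lemma 2:

$$\operatorname{Avg}\mathcal L_\mu\Phi_\alpha(p)\le C\lambda/T+3(1+2\varepsilon)+C'(\varepsilon+\lambda^{-1/2}).$$

Choose $\lambda_0$ and $\varepsilon_0$ so that the last term is at most $1$. For $T\ge\lambda$, part (a) then gives

$$\operatorname{Avg}(M+\alpha)^{-1/2}\le C_0,$$

where $C_0$ depends on neither $n$ nor $\alpha$. We may therefore fix $\alpha\le1/(2C_0^2)$ at the outset. Jensen's inequality yields $\operatorname{Avg}M\ge1/(2C_0^2)$, and Lemma 2(4) gives $S\le4C_0^2$. The theorem holds with $S_0=\max(3,4C_0^2)$. ∎
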